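# A Projection Proof of the Risk Bound for Linear Knowledge Distillation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recent analysis of linear knowledge distillation (LKD) bounds the zero-one risk of a distilled student on a binary Gaussian mixture. Its proof estimates quadratic forms in the inverse of a random Gram matrix, as do earlier proofs of the hard-label case. We prove the full theorem without estimating such an inverse. The hard-label solution points along an orthogonal projection of the signed sample mean, and this projection depends only on the noise. Rotational symmetry and the inequalities of Markov and Chebyshev then give the bound, with explicit constants.

## 1. Introduction

In knowledge distillation [8], a student is fitted to the predictions of a teacher as well as to the labels. The paper [2] studies a linear student on Gaussian mixture data with class means $\pm\boldsymbol\mu\in\mathbb R^d$ and $n$ samples. Its main result [2, Theorem 5] is an exponential risk bound. The exponent is the hard-label rate $n\|\boldsymbol\mu\|_2^4/(d+n\|\boldsymbol\mu\|_2^2)$, multiplied by a ratio of squared cosines that records the effect of the teacher.

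The difficulty lies in obtaining the hard-label rate. The proofs we know take one of three routes: (1) replacing the inverse Gram matrix by a surrogate and bounding the perturbation [2], (2) expanding into quadratic forms in an inverse Wishart matrix [13], or (3) showing that the Gram matrix of the noise is nearly diagonal [4, 7]. Section A discusses these works and the origin of the ideas we use.

**Contribution.** We give a self-contained proof of [2, Theorem 5] that needs none of these steps. We first write the hard-label direction as a projected sample mean. We then bound its alignment with $\boldsymbol\mu$ using one symmetry identity and the variance of a chi-square variable. The argument uses no matrix inversion formula, singular value bound, or exponential concentration inequality for the training data.

## 2. Problem setup

We use the setting of [2]. The training set is $\{(\mathbf x_i,y_i)\}_{i=1}^n\subset\mathbb R^d\times\{-1,+1\}$ with $d\ge n$, and $\mathbf X\in\mathbb R^{n\times d}$ has rows $\mathbf x_i^\top$. The *zero-one risk* of a weight $\mathbf w$ is

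$$\mathcal R(\mathbf w):=\Pr[y\cdot\mathbf w^\top\mathbf x<0],$$

where $(\mathbf x,y)$ is a fresh sample. A teacher supplies *soft labels* $\mathbf p\in(0,1)^n$, and the *hard labels* are $\mathbf h:=(\mathbf 1_n+\mathbf y)/2$. For a distillation weight $\lambda$, the *student* is

$$\mathbf w_\lambda^\star:=\begin{cases}\mathbf X^\dagger\mathbf y, & \lambda=0,\\ \mathbf X^\dagger\sigma^{-1}\big((1-\lambda)\mathbf h+\lambda\mathbf p\big), & \lambda\in(0,1],\end{cases}\tag{1}$$

where $\sigma$ is the sigmoid and $\mathbf X^\dagger$ is the pseudoinverse. These are the minimum-norm interpolators of [2, Eq. (8)]. For $\lambda>0$ they arise as limits of gradient descent on the distillation loss, but we need only that they lie in the row space of $\mathbf X$.

**Assumption 1 (Full rank)** *The vectors $\mathbf x_1,\dots,\mathbf x_n$ are linearly independent.*

**Notation.** The signed samples are $\widetilde{\mathbf x}_i:=y_i\mathbf x_i$, with mean $\bar{\mathbf x}:=\frac1n\sum_i\widetilde{\mathbf x}_i$. We set $\widetilde{\mathbf X}:=\mathrm{diag}(\mathbf y)\mathbf X$ and $\mathbf K:=(\widetilde{\mathbf X}\widetilde{\mathbf X}^\top)^{-1}$. The common row space of $\mathbf X$ and $\widetilde{\mathbf X}$ is $\mathcal S$. The inner product $\langle\mathbf a,\mathbf b\rangle_{\mathbf K}:=\mathbf a^\top\mathbf K\mathbf b$ has norm $\|\cdot\|_{\mathbf K}$ and cosine $\cos_{\mathbf K}$. The standard normal distribution function is $\Phi$.

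## 3. Main results

We describe the hard-label solution, state the risk bound, and compare our argument with earlier ones. The proofs are in Section B.

### 3.1. The hard-label direction

A weight that gives all signed samples the same margin must be orthogonal to their differences. This suggests removing those differences from the sample mean.

**Lemma 2** *Under Assumption 1, let $\mathbf P$ be the orthogonal projector onto $\mathrm{span}\{\widetilde{\mathbf x}_i-\widetilde{\mathbf x}_j: 1\le i,j\le n\}$, and let $\mathbf v:=(\mathbf I_d-\mathbf P)\bar{\mathbf x}$. Then*

$$\mathbf v\in\mathcal S\setminus\{\mathbf 0\}\qquad\text{and}\qquad\widetilde{\mathbf X}\mathbf v=\|\mathbf v\|_2^2\,\mathbf 1_n.\tag{2}$$

*In particular, $\mathbf w_0^\star=\mathbf v/\|\mathbf v\|_2^2$.*

**Remark.** The vector $\mathbf v$ is the intercept-free version of the *maximal data piling direction* of Ahn and Marron [1]. It is useful here because the class mean cancels in every difference, so $\mathbf P$ depends only on the noise.

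### 3.2. Risk bound

The data model is that of [2, Assumption 4].

**Assumption 3** *The training and test pairs are independent copies of $(\mathbf x,y)$, where:*

- *$y$ is uniform on $\{-1,+1\}$.*
- *$\mathbf x=y\boldsymbol\mu+\mathbf z$ for a fixed $\boldsymbol\mu\ne\mathbf 0$, and $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I_d)$ is independent of $y$.*
- *$d\ge C_D\max\{n^2,\,n\sqrt{\log n}\,\|\boldsymbol\mu\|_2\}$ and $\|\boldsymbol\mu\|_2\ge C_D$, for a constant $C_D>0$.*

The samples have a density and $d\ge n$, so Assumption 1 holds with probability one.

**Theorem 4 (Theorem 5 of [2], with explicit constants)** *Under Assumption 3, put $\mathbf s:=\widetilde{\mathbf X}\boldsymbol\mu$ and $\mathbf a_\lambda:=\widetilde{\mathbf X}\mathbf w_\lambda^\star$. With probability at least*

$$1-\frac{4n}{d}-\frac{16}{n\|\boldsymbol\mu\|_2^2}\ \ge\ 1-\Big(\frac4{C_D}+\frac{16}{C_D^2}\Big)\frac1n,\tag{3}$$

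*the following holds simultaneously for all teachers and all $\lambda\in[0,1]$ such that $\mathbf w_\lambda^\star\neq\mathbf 0$ and $(\mathbf w_\lambda^\star)^\top\boldsymbol\mu\ge0$:*

$$\mathcal R(\mathbf w_\lambda^\star)\le\exp\left(-\frac1{32}\cdot\frac{\cos^2_{\mathbf K}(\mathbf a_\lambda,\mathbf s)}{\cos^2_{\mathbf K}(\mathbf 1_n,\mathbf s)}\cdot\frac{n\|\boldsymbol\mu\|_2^4}{d+n\|\boldsymbol\mu\|_2^2}\right).\tag{4}$$

The condition $\mathbf w_\lambda^\star\ne\mathbf 0$ is implicit in [2], since the cosine is otherwise undefined. Our proof does not require $C_D$ or $n$ to be large, and it does not use $d\ge C_Dn\sqrt{\log n}\,\|\boldsymbol\mu\|_2$.

The proof gives Eq. (4) for every nonzero $\mathbf w\in\mathcal S$ with $\mathbf w^\top\boldsymbol\mu\ge0$, with $\widetilde{\mathbf X}\mathbf w$ in place of $\mathbf a_\lambda$. The hard-margin SVM lies in $\mathcal S$. Hence the theorem also holds if the student at $\lambda=0$ is taken to be the SVM, which is the limiting direction of hard-label gradient descent [11].

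We chose the constant $1/32$ for easy arithmetic. Tighter thresholds in the same argument show how far it can be raised.

**Proposition 5** *Under Assumption 3, for every $C\in(0,1/2)$, Theorem 4 holds with $C$ in place of $1/32$ and with probability $1-O(n^{-1})$. The implied constant depends only on $C$ and $C_D$. The same statement is false for every $C>1/2$.*

### 3.3. Projection vs. Gram Matrix: What Is Saved?

The cosine ratio in Eq. (4) is an exact conversion factor between the student and $\mathbf w_0^\star$. One could therefore deduce the theorem by quoting a hard-label estimate such as that of Cao et al. [4], but the work would then sit inside the citation. The fair comparison is between complete proofs of that estimate.

| Proof | Algebra | Probabilistic input on the training data |
|---|---|---|
| LKD paper [2] | Surrogate inverse, Sherman–Morrison formula, perturbation of the inverse, auxiliary angle bound | Gaussian and chi-square tail bounds, extreme singular values of a Gaussian matrix |
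| Wang and Thrampoulidis [13] | Decomposition into several inverse Wishart quadratic forms | Upper and lower bounds for each form |
| Cao et al. [4], Hashimoto et al. [7] | Expansion of the inverse Gram matrix in signal and noise terms | Spectral concentration of the (normalized) noise Gram matrix, bounds on signal–noise inner products |
| This paper | One orthogonal projection | Two expectations given by symmetry, one chi-square variance |

**Implication.** The earlier proofs control the coefficients $\mathbf K\mathbf 1_n$ that express $\mathbf w_0^\star$ in terms of the signed samples. These coefficients are sensitive to the conditioning of the Gram matrix, but the risk bound does not need them. By Lemma 2, interpolation starts from the sample mean, whose squared length is about $\|\boldsymbol\mu\|_2^2+d/n$, and deletes $n-1$ random directions. The deletion cannot lengthen the vector, and on average it removes only a fraction $(n-1)/d$ of $\|\boldsymbol\mu\|_2^2$.

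## 4. Conclusion

The LKD risk bound follows from a projection formula for the hard-label solution and three moment estimates. The proof covers the whole parameter range of the original theorem, and a single event serves all teachers and distillation weights.

**Limitation.** The symmetry step uses isotropic noise, so it does not recover the anisotropic hard-label results of [4, 7, 9, 12, 13]. Our failure probability is polynomial. It gives the required $O(n^{-1})$ under Assumption 3, but is weaker than that of [13] when $d$ is proportional to $n$. We do not revisit the teacher-specific estimates of the cosine ratio in [2, Section 3.3], which are separate results.

## References

[1] Jeongyoun Ahn and J. S. Marron. The maximal data piling direction for discrimination. *Biometrika*, 2010.

[2] Anonymous. Generalization analysis of linear knowledge distillation. Under review for the *Workshop on High-dimensional Learning Dynamics*, 2026.

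[3] Kristin P. Bennett and Erin J. Bredensteiner. Duality and geometry in SVM classifiers. In *ICML*, 2000.

[4] Yuan Cao, Quanquan Gu, and Mikhail Belkin. Risk bounds for over-parameterized maximum margin classification on sub-Gaussian mixtures. In *NeurIPS*, 2021.

[5] Niladri S. Chatterji and Philip M. Long. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. *JMLR*, 2021.

[6] Sanjoy Dasgupta and Anupam Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 2003.

[7] Ichiro Hashimoto, Stanislav Volgushev, and Piotr Zwiernik. Universality of benign overfitting in binary linear classification. *arXiv:2501.10538*, 2025.

[8] Geoffrey Hinton, Oriol Vinyals, and Jeff Dean. Distilling the knowledge in a neural network. *arXiv:1503.02531*, 2015.

[9] Stanislav Minsker, Mohamed Ndaoud, and Yiqiu Shen. Minimax supervised clustering in the anisotropic Gaussian mixture model: A new take on robust interpolation. *arXiv:2111.07041*, 2021.

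[10] Mary Phuong and Christoph Lampert. Towards understanding knowledge distillation. In *ICML*, 2019.

[11] Daniel Soudry, Elad Hoffer, Mor Shpigel Nacson, Suriya Gunasekar, and Nathan Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

[12] Alexander Tsigler, Luiz F. O. Chamon, Spencer Frei, and Peter L. Bartlett. Benign overfitting and the geometry of the ridge regression solution in binary classification. *arXiv:2503.07966*, 2025.

[13] Ke Wang and Christos Thrampoulidis. Binary classification of Gaussian mixtures: Abundance of support vectors, benign overfitting, and regularization. *SIMODS*, 2022.

## Appendix A. Related Work

**Linear distillation.** Phuong and Lampert [10] identify the limit of gradient flow for a linear student trained on soft labels alone. The paper [2] extends this to gradient descent with mixed supervision and proves the bound studied here. The statement of Theorem 4, apart from its explicit constants, is due to [2]. So is the factorization of the exponent into a cosine ratio and a hard-label term. Our contribution is the treatment of the hard-label term, which replaces Eqs. (39)–(95) of that paper.

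**Interpolation on Gaussian mixtures.** The hard-label rate is known. Wang and Thrampoulidis [13] bound the risk of the minimum-norm interpolator through inverse Wishart matrices. They also exploit rotational invariance in the isotropic case, within that analysis. Cao et al. [4] obtain the rate for sub-Gaussian mixtures and give matching lower bounds for Gaussian ones. More general noise laws and ridge penalties are treated in [7, 9, 12]. The length of these analyses is partly due to their greater generality.

Two earlier arguments avoid the inverse Gram matrix, but they concern the SVM and do not give the estimate needed here. Chatterji and Long [5] track gradient descent and obtain the exponent $\|\boldsymbol\mu\|_2^4/d$, which in their regime is smaller by a factor of order $n$. Hashimoto et al. [7] give a purely geometric argument when $\|\boldsymbol\mu\|_2$ exceeds a constant multiple of $\max_i\|\mathbf z_i\|_2$. In our model this requires $\|\boldsymbol\mu\|_2\gtrsim\sqrt d$.

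**Geometry of linear classifiers.** Ahn and Marron [1] study the direction obtained by projecting the difference of class means away from the within-class variation. Lemma 2 is this construction for signed samples. Equivalently, $\mathbf v$ is the point of their affine hull nearest to the origin, in analogy with the convex hull description of the SVM [3]. A related geometric picture of the classifier as signal plus noise appears in [7]. The symmetry identity (5) below is the standard computation of the mean squared length of a random projection, used for example in [6]. We claim none of these ingredients as new, but we know of no earlier proof of the risk bound that combines them.

## Appendix B. Deferred Proofs

### B.1. Proof of Lemma 2

The vector $\mathbf v=\bar{\mathbf x}-\mathbf P\bar{\mathbf x}$ is the mean of the $\widetilde{\mathbf x}_i$ minus a combination of their differences. It is therefore a combination of the $\widetilde{\mathbf x}_i$ whose coefficients sum to one. Thus $\mathbf v\in\mathcal S$, and $\mathbf v\ne\mathbf 0$ by linear independence.

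Next, $\widetilde{\mathbf x}_i-\mathbf v=(\widetilde{\mathbf x}_i-\bar{\mathbf x})+\mathbf P\bar{\mathbf x}$ lies in the range of $\mathbf P$, which is orthogonal to $\mathbf v$. Hence $\widetilde{\mathbf x}_i^\top\mathbf v=\|\mathbf v\|_2^2$ for every $i$. Finally, $\mathbf v/\|\mathbf v\|_2^2$ solves $\mathbf X\mathbf w=\mathbf y$ and lies in $\mathcal S$, so it equals $\mathbf X^\dagger\mathbf y$. ∎

### B.2. Proof of Theorem 4

Write $m:=\|\boldsymbol\mu\|_2^2$, and define the *alignment* $\gamma(\mathbf w):=\mathbf w^\top\boldsymbol\mu/\|\mathbf w\|_2$ for $\mathbf w\neq\mathbf 0$. The proof has three steps.

- Bound two expectations by symmetry.
- Deduce a lower bound on $\gamma(\mathbf v)$.
- Identify the cosine ratio with $\gamma(\mathbf w_\lambda^\star)^2/\gamma(\mathbf v)^2$.

**Symmetry.** We have $\widetilde{\mathbf x}_i=\boldsymbol\mu+\boldsymbol\xi_i$, where the $\boldsymbol\xi_i:=y_i\mathbf z_i$ are i.i.d. $\mathcal N(\mathbf 0,\mathbf I_d)$. Let $\bar{\boldsymbol\xi}\sim\mathcal N(\mathbf 0,\mathbf I_d/n)$ be their mean, and set $\mathbf u:=(\mathbf I_d-\mathbf P)\bar{\boldsymbol\xi}$. Since $\widetilde{\mathbf x}_i-\widetilde{\mathbf x}_j=\boldsymbol\xi_i-\boldsymbol\xi_j$, both $\mathbf P$ and $\mathbf u$ are functions of the $\boldsymbol\xi_i$ alone.

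Let $\mathbf M$ be either $\mathbf P$ or $\mathbf u\mathbf u^\top$. Applying a fixed orthogonal matrix $\mathbf O$ to every $\boldsymbol\xi_i$ preserves their joint law and turns $\mathbf M$ into $\mathbf O\mathbf M\mathbf O^\top$. So $\mathbb E[\mathbf e^\top\mathbf M\mathbf e]$ is the same for all unit vectors $\mathbf e$. Summing over an orthonormal basis shows that this common value is $\mathbb E[\operatorname{tr}\mathbf M]/d$, that is,

$$\mathbb E[\boldsymbol\mu^\top\mathbf M\boldsymbol\mu]=\frac md\,\mathbb E[\operatorname{tr}\mathbf M].\tag{5}$$

Now $\operatorname{tr}\mathbf P=n-1$ almost surely, and $\mathbb E\|\mathbf u\|_2^2\le\mathbb E\|\bar{\boldsymbol\xi}\|_2^2=d/n$. Therefore

$$\mathbb E[\boldsymbol\mu^\top\mathbf P\boldsymbol\mu]=\frac{m(n-1)}d,\qquad\mathbb E[(\boldsymbol\mu^\top\mathbf u)^2]\le\frac mn.\tag{6}$$

**Alignment of the hard-label direction.** Apply Markov's inequality to the two nonnegative variables in Eq. (6). Apply Chebyshev's inequality to $n\|\bar{\boldsymbol\xi}\|_2^2\sim\chi_d^2$, which has mean $d$ and variance $2d$. This gives

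$$\Pr\Big[\boldsymbol\mu^\top\mathbf P\boldsymbol\mu>\frac m4\Big]\le\frac{4(n-1)}d,\qquad\Pr\Big[|\boldsymbol\mu^\top\mathbf u|>\frac m4\Big]\le\frac{16}{nm},\qquad\Pr\Big[\|\bar{\boldsymbol\xi}\|_2^2>\frac{2d}n\Big]\le\frac2d.$$

With at least the probability in Eq. (3), none of these three events occurs. We work on this event from now on. Since $\mathbf v=(\mathbf I_d-\mathbf P)(\boldsymbol\mu+\bar{\boldsymbol\xi})$,

$$\boldsymbol\mu^\top\mathbf v=m-\boldsymbol\mu^\top\mathbf P\boldsymbol\mu+\boldsymbol\mu^\top\mathbf u\ge\frac m2,\qquad\|\mathbf v\|_2^2\le\|\boldsymbol\mu+\bar{\boldsymbol\xi}\|_2^2\le2m+\frac{4d}n.$$

Consequently $\gamma(\mathbf v)>0$ and

$$\gamma(\mathbf v)^2\ge\frac1{16}\cdot\frac{nm^2}{d+nm}.\tag{7}$$

**From alignment to risk.** The matrix $\widetilde{\mathbf X}^\top\mathbf K\widetilde{\mathbf X}$ is the orthogonal projector onto $\mathcal S$. Hence, for every nonzero $\mathbf w\in\mathcal S$,

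$$\langle\widetilde{\mathbf X}\mathbf w,\mathbf s\rangle_{\mathbf K}=\mathbf w^\top\boldsymbol\mu,\qquad\|\widetilde{\mathbf X}\mathbf w\|_{\mathbf K}=\|\mathbf w\|_2.$$

Taking $\mathbf w=\mathbf v$ shows that $\mathbf s\ne\mathbf 0$. Thus $\cos_{\mathbf K}(\widetilde{\mathbf X}\mathbf w,\mathbf s)=\gamma(\mathbf w)/\|\mathbf s\|_{\mathbf K}$ for every such $\mathbf w$. By Lemma 2, $\mathbf 1_n$ is a positive multiple of $\widetilde{\mathbf X}\mathbf v$, so

$$\gamma(\mathbf w)=\frac{\cos_{\mathbf K}(\widetilde{\mathbf X}\mathbf w,\mathbf s)}{\cos_{\mathbf K}(\mathbf 1_n,\mathbf s)}\,\gamma(\mathbf v).\tag{8}$$

For a fresh sample, $y\cdot\mathbf w^\top\mathbf x\sim\mathcal N(\mathbf w^\top\boldsymbol\mu,\|\mathbf w\|_2^2)$. If $\mathbf w^\top\boldsymbol\mu\ge0$, it follows that

$$\mathcal R(\mathbf w)=\Phi(-\gamma(\mathbf w))\le e^{-\gamma(\mathbf w)^2/2}.\tag{9}$$

Substituting Eqs. (8) and (7) into Eq. (9), with $\mathbf w=\mathbf w_\lambda^\star\in\mathcal S$, proves Eq. (4). The event we used involves neither $\lambda$ nor the teacher. ∎

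### B.3. Proof of Proposition 5

This section is not needed for Theorem 4. We keep the notation of Section B.2, put $L:=m+d/n$, and fix $\varepsilon\in(0,1/2)$.

**Two-sided estimate.** By Eq. (6) and Markov's inequality,

$$\Pr\big[|\boldsymbol\mu^\top\mathbf v-m|>2\varepsilon m\big]\le\frac n{\varepsilon d}+\frac1{\varepsilon^2nm}.$$

For the norm, we use $\|\mathbf v\|_2^2=\|\bar{\mathbf x}\|_2^2-\|\mathbf P\bar{\mathbf x}\|_2^2$. The first term has mean $L$ and variance $4m/n+2d/n^2\le4L/n\le4L^2/d$. The vector $\bar{\mathbf x}$ is independent of the differences $\boldsymbol\xi_i-\boldsymbol\xi_j$, since it is jointly Gaussian and uncorrelated with them. It is therefore independent of $\mathbf P$. The symmetry step gives $\mathbb E\mathbf P=\frac{n-1}d\mathbf I_d$, so the second term has mean $(n-1)L/d$. By the inequalities of Chebyshev and Markov,

$$\Pr\big[\,\big|\|\mathbf v\|_2^2-L\big|>2\varepsilon L\big]\le\frac4{\varepsilon^2d}+\frac n{\varepsilon d}.$$

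Under Assumption 3, both failure probabilities are $O(n^{-1})$, with constants depending only on $\varepsilon$ and $C_D$. Outside these two events, $\gamma(\mathbf v)>0$ and

$$\frac{(1-2\varepsilon)^2}{1+2\varepsilon}\cdot\frac{nm^2}{d+nm}\ \le\ \gamma(\mathbf v)^2\ \le\ \frac{(1+2\varepsilon)^2}{1-2\varepsilon}\cdot\frac{nm^2}{d+nm}.\tag{10}$$

**The case $C<1/2$.** Choose $\varepsilon$ with $(1-2\varepsilon)^2/(1+2\varepsilon)\ge2C$. Then use the lower bound in Eq. (10) in place of Eq. (7).

**The case $C>1/2$.** Choose $\varepsilon$ with $(1+2\varepsilon)^2/(1-2\varepsilon)<2C$. Take $\lambda=0$, $m=n$, and $d=\lceil C_Dn^2\rceil$. Assumption 3 holds for large $n$, the cosine ratio equals one, and $nm^2/(d+nm)\to\infty$. We have $\mathcal R(\mathbf w_0^\star)=\Phi(-\gamma(\mathbf v))$, and $-\log\Phi(-t)\sim t^2/2$ as $t\to\infty$. So Eq. (10) shows that, with probability tending to one, $(\mathbf w_0^\star)^\top\boldsymbol\mu>0$ and

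$$\mathcal R(\mathbf w_0^\star)>\exp\Big(-C\,\frac{nm^2}{d+nm}\Big).$$

Hence the bound fails with the constant $C$. ∎
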